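\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\pf}{\noindent{\sc Proof:} }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\bf Self-Tuning Minimum-Norm Control of Cooperative Manipulators without Initial Calibration or Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several manipulators rigidly hold one object and must track a trajectory with minimum-norm actuation. Their relative positions and orientations are unknown, and only joint positions and velocities are measured. Aghili solved this problem for two arms when the angular velocity keeps changing direction and the initial errors are small. We remove both conditions, for any number of arms. We assume smooth dynamics, bounded commands, an ideal motion that avoids singularities, and known bounds of any size on the grasp offsets, the initial tracking error and the dynamics. The controller pushes along directions in which it has seen the chain move, and it finds new directions in at most six short test episodes. With exact sensors and an exact dynamic model, the tracking error decays exponentially, and the actuation has exactly minimum norm outside a set of times of arbitrarily small measure. With sensor errors of size $\delta$, any fixed $\beta<1$ and any tolerance $C\delta^\beta\le w\le1$, the excess actuation never exceeds $w$, and the motion stays within $O((\delta/w)\log(2/w))$ of that of a perfectly calibrated system. For small $w$ and a weightless chain that must accelerate from rest, we prove that no causal controller improves this bound by more than a constant factor.
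\end{abstract}

%------------------------------------------------------
\section{Introduction}
%------------------------------------------------------
Manipulators that carry a payload together form a closed kinematic chain. Many combinations of actuator forces then produce the same motion, and all but the smallest contain forces that cancel through the object. To compute the smallest one, the controller needs the relative poses of the grippers, which change with every new grasp. A self-tuning controller should learn these poses from the joint sensors, without losing the trajectory or stressing the object while it learns.

Hybrid position/force control \cite{Hayati}, impedance control of the internal force \cite{Bonitz} and adaptation to unknown inertial parameters \cite{Verginis} are established methods when the geometry of the grasp is known. For uncertain geometry, Aghili \cite{Aghili22,Aghili13} combined two least-squares estimators with a minimum-norm inverse dynamics law. The main result of \cite{Aghili22} concerns two arms with exact sensors, known dynamics and bounded commands. It gives convergence of the estimates and of the tracking error provided that $i)$ the direction of the angular velocity changes in every time window of some fixed length, and $ii)$ the initial parameter error and the initial tracking error are small. The first condition excludes holding an object still, translating it, and turning it about a fixed axis. The second requires a coarse calibration.

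Other work relaxes these conditions in part. Erhart and Hirche \cite{Erhart} adapt to uncertain kinematics in planar tasks, using wrist force sensors. Relative grasp poses are identified from measured twists in \cite{Fan,Zhang}. Ren and Hirche \cite{Ren} obtain distributed tracking without persistent excitation for robots localized in a common frame; they note that without excitation their internal wrench error reaches only a neighborhood of zero. Culbertson, Slotine and Schwager \cite{Culbertson} prove almost global tracking with unknown payload and attachment points. Their agents share an orientation frame, and the actuation is not shown to have minimum norm. We know of no earlier result that guarantees nearly minimum-norm actuation from the first instant when the orientations are unknown, or that bounds from below the price of such a guarantee.

This paper removes conditions $i)$ and $ii)$ for any number of arms (Theorem~\ref{th:main}). We keep the assumptions of rigid grasps, smooth dynamics, bounded commands and absence of singularities. No initial estimate of the kinematics is used. The tuning depends on bounds for the grasp offsets, the initial tracking error, the commands and the dynamics, and these bounds may be arbitrarily large. In the noise-free setting of \cite{Aghili22} the tracking error decays exponentially for every such command, including a constant one. The actuation has exactly minimum norm except during at most six arbitrarily short steps, and the kinematics can be calibrated exactly in an arbitrarily short time.

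The theorem also covers sensor errors of size $\delta$ and a wrong dynamic model. For $C\delta^\beta\le w\le1$, with any fixed $\beta<1$, the excess actuation can be kept below $w$ at all times at the price of a deviation $O((\delta/w)\log(2/w))$ from the ideal motion. Theorem~\ref{th:lower} shows that for small $w$ this price, including the logarithm, is unavoidable for a weightless chain that must accelerate from rest.

Our controller is not that of \cite{Aghili22}. It applies short test forces, at most six episodes of them in its whole life. Section~\ref{sec:limits} shows that some departure from certainty equivalence is necessary once condition $i)$ is dropped.

The twist relation and the ideal control law are taken from \cite{Aghili22}. Followers that amplify a small force of a leader by observing the object's motion appear in the work of Wang and Schwager \cite{Wang}, and short test inputs for learning local dynamics in that of Ornik, Israel and Topcu \cite{Ornik}. Enlarging a set of certified inputs step by step is a common device in safe learning \cite{Usmanova}. Our estimator is a deflated power iteration \cite{Golub} in which the mechanism performs the matrix multiplications. The lower bound combines the usual two-plant indistinguishability argument with Gronwall's inequality.

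%------------------------------------------------------
\section{Cooperative Control with Unknown Closed-Chain Kinematics}
%------------------------------------------------------
\subsection{Model and Assumptions}\label{sec:model}

Consider $n\ge2$ arms with six joints each. Arm $i$ has joint vector $q_i$, and $\nu_i=(v_i,\omega_i)=J_i(q_i)\dot q_i$ is its twist in its own tool frame. The Jacobians are known. Rigidity gives
\begin{equation}\label{eq:Ti}
\nu_i=T_i\nu_1,\qquad T_1=I,\qquad
T_i=\begin{bmatrix}A_i&-[\rho_i\times]A_i\\0&A_i\end{bmatrix},
\end{equation}
with unknown constant rotations $A_i$ and offsets $\rho_i$. Stack the $q_i$, $\nu_i$ and $T_i$ into $q$, $\nu$ and $T\in\mathbb R^{6n\times6}$, and let $E=[I\;0\;\cdots\;0]^T\in\mathbb R^{6n\times6}$. Then $\nu=T\nu_1$ and $E^TT=I$.

We count the object as part of the last link of arm~1. The task-space dynamics are
\[
M_i(q_i)\dot\nu_i+h_i(q_i,\nu_i)=u_i-f_i,\qquad \sum_iT_i^Tf_i=0,
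\]
where $J_i^Tu_i$ is the joint torque and $f_i$ is the constraint wrench. Let $M$ and $J$ be block diagonal, and stack the $h_i$ and $u_i$. Eliminating the $f_i$ gives
\begin{equation}\label{eq:plant}
\dot q=J^{-1}\nu,\qquad \dot\nu=W(u-h),\qquad W=T\bar M^{-1}T^T,\qquad \bar M=T^TMT .
\end{equation}
Let $P$ be the orthogonal projector onto the range of $T$, and let $P^\perp=I-P$. If $c_mI\le M\le c_MI$, then writing $W$ in an orthonormal basis of that range shows that
\begin{equation}\label{eq:W}
W=PWP,\qquad P/c_M\le W\le P/c_m .
\end{equation}
Thus $Pu$ is the input of least norm that produces the same acceleration as $u$. We call $P^\perp u$ the \emph{excess actuation}. Minimum-norm actuation in the sense of \cite{Aghili22} means $P^\perp u=0$.

Let $x=x(q_1)\in\mathbb R^6$ be coordinates for the pose of the first tool frame, with $\dot x=L(q_1)\nu_1$. For a command $x_d$, put $e=x-x_d$ and $z=(e,\dot e)$. Choose positive definite gains $G_p,G_d$ and define
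\[
a=L^{-1}\big(\ddot x_d-G_d\dot e-G_pe-\dot L\nu_1\big),\qquad
F=\begin{bmatrix}0&I\\-G_p&-G_d\end{bmatrix}.
\]
Fix $\lambda>0$ such that $e^{\lambda t}\norm{e^{Ft}}$ is bounded for $t\ge0$. A perfectly calibrated controller would apply the \emph{ideal law}
\begin{equation}\label{eq:ideal}
u^\circ=P(MTa+h).
\end{equation}
For any input $u$, the deviation $\zeta(t)=z(t)-e^{Ft}z(0)$ satisfies
\begin{equation}\label{eq:zeta}
\dot\zeta=F\zeta+H(\dot\nu_1-a),\qquad H=\begin{bmatrix}0\\L\end{bmatrix},\qquad
\dot\nu_1-a=\bar M^{-1}T^T(u-u^\circ).
\end{equation}
The \emph{ideal motion} $q^\circ(t)$ is generated by \eqref{eq:ideal} from the true initial state, and it has $\zeta\equiv0$. We make the following assumptions.
\begin{enumerate}
\item[A1.] The offsets satisfy $\norm{\rho_i}\le\bar\rho$. The rotations $A_i$ and the poses of the bases are arbitrary.
\item[A2.] The function $\ddot x_d$ is continuous, $\norm{\dot x_d}\le c_v$, $\norm{\ddot x_d}\le c_a$ and $\norm{z(0)}\le c_z$.
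\item[A3.] The ideal motion stays in a compact set $\mathcal K$. For $q$ in a compact neighborhood $\mathcal K'$ of $\mathcal K$, the kinematics and dynamics are smooth, $J$ and $L$ are invertible, and $0<c_mI\le M\le c_MI$.
\item[A4.] The controller has smooth models $\hat M,\hat h$ with $\|\hat M-M\|\le m$ and $\|\hat h-h\|\le m(1+\norm\nu^2)$ on $\mathcal K'$, where $m\le\bar m$.
\item[A5.] The vector $(q,\dot q)$ is measured with an error that is continuous in time and has norm at most $\delta$.
\end{enumerate}
None of $\bar\rho,c_v,c_a,c_z,\bar m$ has to be small. The setting of \cite{Aghili22} has $n=2$ and $m=\delta=0$. A check accent, as in $\check\nu$ and $\check a$, marks a quantity computed from the measurements. The models $\hat M,\hat h$ are always evaluated at the measured state. We put $c_T=n(1+\bar\rho)$, so that $\norm T\le c_T$ and $c_T\ge2$.

The design parameters are an integer $k\ge1$, a step $\tau>0$, a force $\varepsilon\in(0,1/2]$ and the gain $\gamma=4c_Mc_T^2$. We write
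\[
\sigma=\delta/\tau,\qquad \ell=\tau\log(1/\varepsilon),
\]
and impose one tuning condition,
\begin{equation}\label{eq:tuning}
\sigma+\tau^k\le c\,\varepsilon .
\end{equation}
The small constant $c$, the constants $C$ and those implicit in $O(\cdot)$ depend only on $n$, $k$, the gains, $\lambda$, the arms' kinematics, the sets and bounds in A1--A4, and bounds on $M$, $h$ and their derivatives. They do not depend on the grasp, $\delta$, $\tau$ or $\varepsilon$. We decrease $c$ finitely many times below, and doing so does not increase any $C$. By \eqref{eq:tuning},
\begin{equation}\label{eq:small}
\delta\le\sigma\le c,\qquad \delta\le\tau\le c^{1/k},\qquad \tau\le2\ell\le2kc^{1/k}.
\end{equation}

Appendix~A provides a radius $\varrho>0$ such that $\mathcal K'$ contains the $2\varrho$-neighborhood of $\mathcal K$ and
\begin{equation}\label{eq:joint}
\norm{q-q^\circ}\le C\norm\zeta\qquad\text{whenever }\norm{q-q^\circ}\le\varrho .
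\end{equation}
Call the state \emph{regular} if $\norm{q-q^\circ}<\varrho$ and $\norm\zeta<1$. At regular states, $\nu$, $a$, $h$, $H$ and $\dot H$ are bounded by $C$. Also $\check\nu-\nu=O(\delta)$ and $\check a-a=O(\delta)$, and the two models differ from the true values by $O(\delta+m)$. Fix a constant $c_u$ that bounds $2c_T\|\hat M\|\norm{\check a}+\|\hat h\|+1$ at regular states.

\subsection{On-line Estimation of the Motion Subspace}\label{sec:est}

We estimate the range of $T$ instead of the parameters $A_i,\rho_i$. The estimator stores a matrix $B\in\mathbb R^{6n\times r}$ with orthonormal columns, starting from $r=0$. It supplies
\begin{equation}\label{eq:hat}
\hat P=BB^T,\qquad \hat T=B(E^TB)^+,
\end{equation}
where $^+$ denotes the pseudo-inverse. Both matrices are zero when $r=0$.

\begin{proposition}\label{pr:geom}
Suppose $\norm{P^\perp B}\le b\le1/(2+2c_T)$. Then $E^TB$ has full column rank and $\|\hat T\|\le2c_T$. If $r=6$, then also $\|\hat P-P\|\le b$ and $\|\hat T-T\|\le2c_T(1+c_T)b$.
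\end{proposition}
\pf Since $(I-TE^T)T=0$, every vector $y$ satisfies
\begin{equation}\label{eq:graph}
\norm{y-TE^Ty}\le(1+c_T)\norm{P^\perp y}.
\end{equation}
Hence $\norm{B-TE^TB}\le(1+c_T)b\le1/2$. For a unit vector $\xi$ this gives $1=\norm{B\xi}\le c_T\norm{E^TB\xi}+1/2$, which proves the first two claims. If $r=6$, then $\hat T-T=(B-TE^TB)(E^TB)^{-1}$. Finally, $P$ and $\hat P$ then have equal rank, so $\|\hat P-P\|$ and $\norm{P^\perp B}$ both equal the sine of the largest principal angle between their ranges. \eop

New columns are obtained from tests. Let $u_*$ be a constant holding input. A \emph{test of the force $p$} starting at time $t'$ applies $u_*$ for a time $k\tau$, and then $u_*+p$ for a time $\tau$. Its response is the finite difference
\begin{equation}\label{eq:d}
d=\frac1\tau\sum_{i=0}^{k+1}(-1)^{k+1-i}\binom{k+1}{i}\check\nu(t'+i\tau).
\end{equation}
The differencing removes the drift caused by gravity and the other smooth forces, without a model of them.

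\begin{proposition}\label{pr:test}
If a test starts at a regular state, with $\norm{u_*}\le c_u$ and $\norm p\le1$, then
\[
\norm{P^\perp d}\le C\sigma,\qquad \norm{d-Wp}\le C(\sigma+\tau^k+\tau\norm p),
\]
where $W$ is evaluated at the start of the test.
\end{proposition}
The proof is in Appendix~B. The first inequality has no term proportional to $\norm p$, because true twists always lie in the range of $T$. A response can therefore be amplified and reapplied as a force with almost no excess.

An \emph{episode} is available when $r<6$. It uses one holding input throughout and proceeds as follows.
\begin{enumerate}
\item Choose a unit vector $\xi\in\mathbb R^6$ orthogonal to the columns of $E^TB$, and put $p_0=\varepsilon E\xi$. This is a small push by arm~1 alone.
\item For $l=0,1,\dots$, test $p_l$, obtain the response $d_l$, and put
\begin{equation}\label{eq:iter}
p_{l+1}=\gamma(I-\hat P)d_l .
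\end{equation}
\item As soon as $\norm{p_{l+1}}\ge1$, append $p_{l+1}/\norm{p_{l+1}}$ to $B$ and stop. This last force is not applied.
\end{enumerate}

\begin{proposition}\label{pr:episode}
There are constants $0=K_0\le K_1\le\dots\le K_6$ with the following property. Suppose an episode starts with $r$ columns, $\norm{P^\perp B}\le K_r\sigma$ and $\norm{u_*}\le c_u$. As long as the state remains regular, the episode uses at most $\lceil\log_2(1/\varepsilon)\rceil$ tests, and $\norm{P^\perp p_l}\le K_{r+1}\sigma$ for $l\ge1$. When it ends, the enlarged matrix has orthonormal columns and satisfies $\norm{P^\perp B}\le K_{r+1}\sigma$.
\end{proposition}
\pf We show by induction on $l$ that
\begin{equation}\label{eq:ind}
B^Tp_l=0,\qquad \norm{p_l}\ge2^l\varepsilon,\qquad \norm{Pp_l}\ge\norm{p_l}/c_T .
\end{equation}
For $l=0$ the first two statements hold by construction. The third follows from $T^TPp_0=T^Tp_0=\varepsilon\xi$.

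Suppose \eqref{eq:ind} holds and $p_l$ is tested, so that $\norm{p_l}<1$. By \eqref{eq:W},
\[
p_l^TWp_l\ge\frac{\norm{p_l}^2}{c_Mc_T^2}=\frac4\gamma\norm{p_l}^2 .
\]
By Proposition~\ref{pr:test}, \eqref{eq:tuning} and $\norm{p_l}\ge\varepsilon$, for small $c$ we have
\[
\norm{d_l-Wp_l}\le C(c+\tau)\norm{p_l}\le\frac2\gamma\norm{p_l}.
\]
Since $B^Tp_l=0$, it follows that $p_l^Tp_{l+1}=\gamma p_l^Td_l\ge2\norm{p_l}^2$. Hence $\norm{p_{l+1}}\ge2\norm{p_l}$. Moreover $\norm{d_l}\le C$, so
\begin{equation}\label{eq:leak}
\norm{P^\perp p_{l+1}}\le\gamma\norm{P^\perp d_l}+\gamma\norm{P^\perp B}\norm{d_l}\le C(1+K_r)\sigma .
\end{equation}
Define $K_{r+1}=K_r+C(1+K_r)$, and take $c\le1/K_6$. Then \eqref{eq:leak} is at most $\varepsilon\le\norm{p_{l+1}}/2$, which gives $\norm{Pp_{l+1}}\ge\norm{p_{l+1}}/2\ge\norm{p_{l+1}}/c_T$. Also $B^Tp_{l+1}=0$ by \eqref{eq:iter}. This completes the induction.

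The doubling bounds the number of tests. The new column is orthogonal to the old ones. It is obtained by dividing $p_{l+1}$ by a number that is at least one, so it also obeys \eqref{eq:leak}. \eop

\subsection{Design and Stability of the Coordination Control}\label{sec:control}

The controller alternates between tracking phases and episodes, and it begins with a tracking phase at $t=0$. In a phase that began at time $t_*$, it applies
\begin{equation}\label{eq:control}
\begin{split}
u&=\hat P\big(\hat M\hat T\check a+\hat h-Es/\tau\big),\\
s(t)&=\check\nu_1(t)-\check\nu_1(t_*)-\int_{t_*}^t\check a(t')\,dt' .
\end{split}
\end{equation}
Here $s$ is the accumulated difference between the achieved and the demanded acceleration. If $r<6$, the phase ends at the latest when
\begin{equation}\label{eq:trigger}
\norm{s(t)}=\tau e^{-2\lambda t}.
\end{equation}
An episode then starts, with the last value of \eqref{eq:control} as its holding input. A new phase follows the episode. If $r=6$, the phase lasts forever.

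The user may end a phase earlier than \eqref{eq:trigger} requires, and the analysis covers every such schedule. In the \emph{on-demand} schedule, episodes start only at \eqref{eq:trigger}. In the \emph{start-up} schedule, all six are run consecutively from $t=0$.

For the analysis, let $\bar s(t)=\nu_1(t)-\nu_1(t_*)-\int_{t_*}^t\check a$. At regular states,
\begin{equation}\label{eq:sbar}
\bar s(t_*)=0,\qquad s=\bar s+O(\delta),\qquad \dot{\bar s}=\dot\nu_1-a+O(\delta).
\end{equation}

\begin{proposition}\label{pr:phase}
As long as the state remains regular, $\norm{P^\perp B}\le K_6\sigma$, $\|\hat T\|\le2c_T$ and $\norm u\le C$, and in every tracking phase
\begin{equation}\label{eq:sbound}
\norm{\bar s(t)}\le\tau e^{-2\lambda t}+C(\delta+m\tau).
\end{equation}
In a phase with $r=6$, also $\norm{u-u^\circ}\le C(\sigma+m)$.
\end{proposition}
\pf Suppose a phase starts with $r<6$ and $\norm{P^\perp B}\le K_r\sigma$, as is the case for $r=0$. Proposition~\ref{pr:geom} gives $\|\hat T\|\le2c_T$. The rule \eqref{eq:trigger} gives \eqref{eq:sbound} and $\norm s\le\tau$, whence $\norm u\le c_u$. Proposition~\ref{pr:episode} therefore applies to the next episode. In that episode $\norm u\le c_u+1$, and afterwards $\norm{P^\perp B}\le K_{r+1}\sigma$. By induction, only the phase with $r=6$ remains.

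In that phase $\hat P-P$ and $\hat T-T$ are $O(\sigma)$, by Proposition~\ref{pr:geom}. With \eqref{eq:sbar}, the control law becomes
\begin{equation}\label{eq:uerr}
u-u^\circ=-PE\bar s/\tau+O\big(\sigma\norm{\bar s}/\tau+\sigma+m\big).
\end{equation}
Since $T^TPE=I$, equations \eqref{eq:zeta} and \eqref{eq:sbar} yield
\[
\dot{\bar s}=-\bar M^{-1}\bar s/\tau+O\big(\sigma\norm{\bar s}/\tau+\sigma+m\big).
\]
Now $\bar M^{-1}\ge(4/\gamma)I$ and $\sigma\le c$. For small $c$, therefore,
\[
\frac12\frac{d}{dt}\norm{\bar s}^2\le-\frac{2}{\gamma\tau}\norm{\bar s}^2+C(\sigma+m)\norm{\bar s}.
\]
As $\bar s(t_*)=0$, we obtain $\norm{\bar s}\le C\tau(\sigma+m)=C(\delta+m\tau)$. Substitution in \eqref{eq:uerr} bounds $u-u^\circ$, and hence $u$. \eop

We can now state the main result.

\begin{theorem}\label{th:main}
Assume A1--A5 and fix $k\ge1$. There are constants $c,C>0$ such that, if $0<\varepsilon\le1/2$ and \eqref{eq:tuning} holds, the following is true for every grasp and every schedule. The closed loop has a solution for all $t\ge0$, the state remains regular, $\norm u\le C$ and $\|\hat T\|\le2c_T$. Moreover:
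\begin{enumerate}
\item[(a)] There are at most six episodes, with starting times $t_1<t_2<\cdots$. Each lasts at most $C\tau\log(1/\varepsilon)$.
\item[(b)] At all times $\norm{P^\perp u}\le2\varepsilon$. Outside one step of length $\tau$ in each episode, $\norm{P^\perp u}\le C\delta/\tau$.
\item[(c)] With $t_0=0$, for all $t\ge0$,
\[
\norm{z(t)-e^{Ft}z(0)}\le C\tau\log\frac1\varepsilon\sum_{j\ge0:\;t_j\le t}e^{-\lambda(t-t_j)}+C(\delta+m\tau).
\]
\item[(d)] After a sixth episode, $\|\hat T-T\|\le C\delta/\tau$ and $\norm{u-u^\circ}\le C(\delta/\tau+m)$.
\end{enumerate}
\end{theorem}
\pf Between switching times, the closed loop is a differential equation that is continuous in time and locally Lipschitz in $(q,\dot q,\int\check a)$. Let $[0,t^\dagger)$ be the largest interval on which its solution exists and is regular. We prove the estimates on this interval and then show that $t^\dagger=\infty$.

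Every episode adds a column, and every test lasts $(k+1)\tau$. Thus (a) follows from Propositions~\ref{pr:episode} and~\ref{pr:phase}. Part (d) follows from Propositions~\ref{pr:geom} and~\ref{pr:phase}.

The tracking inputs and the holding inputs are bounded and lie in the range of $B$, so their excess is $O(\sigma)$. The same bound holds for the excess of $p_l$ when $l\ge1$. The remaining force $p_0$ has norm $\varepsilon$ and acts for one step. Since $C\sigma\le\varepsilon$ for small $c$, (b) follows.

For (c), write
\[
\zeta(t)=\int_0^te^{F(t-t')}H(\dot\nu_1-a)\,dt'
\]
and split the integral into episodes and phases. In an episode the input is bounded, so $\norm{\dot\nu_1-a}\le C$. By (a) and \eqref{eq:small}, episode $j$ contributes at most $C\ell e^{-\lambda(t-t_j)}$.

Let $[t_*,t'']$ be the part of a phase that lies in $[0,t]$. Replacing $\dot\nu_1-a$ by $\dot{\bar s}$ changes its contribution by $O(\delta)$. Integration by parts gives
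\[
\int_{t_*}^{t''}e^{F(t-t')}H\dot{\bar s}\,dt'
=e^{F(t-t'')}H\bar s(t'')+\int_{t_*}^{t''}e^{F(t-t')}(FH-\dot H)\bar s\,dt'.
\]
By \eqref{eq:sbound}, the norm of this expression is at most $C(\tau e^{-\lambda t}+\delta+m\tau)$. There are at most seven phases and $\tau\le2\ell$, so (c) follows.

Finally, (c) and \eqref{eq:small} give $\norm\zeta\le C\ell\le Ckc^{1/k}$. For small $c$, this and \eqref{eq:joint} imply $\norm\zeta\le1/2$ and $\norm{q-q^\circ}\le\varrho/2$ on $[0,t^\dagger)$. The state is bounded and there are finitely many switches. If $t^\dagger$ were finite, the solution would therefore continue regularly beyond it. \eop

The first consequence concerns the setting of \cite{Aghili22}.

\begin{corollary}\label{co:exact}
Assume A1--A5 with $\delta=m=0$, and let $0<\varepsilon\le1/2$ and $\tau^k\le c\varepsilon$. For every schedule, $z(t)\to0$ exponentially, and $u$ has exactly minimum norm outside a set of times of measure at most $6\tau$. With the start-up schedule,
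\[
\norm{z(t)}\le C\big(\norm{z(0)}+\ell\big)e^{-\lambda t}\qquad(t\ge0),
\]
and $\hat T=T$ and $u=u^\circ$ for all $t\ge C\ell$.
\end{corollary}
\pf Put $\delta=m=0$ in Theorem~\ref{th:main}. The sum in (c) has at most seven terms, and in the start-up schedule every $t_j$ is at most $C\ell$. \eop

The parameters $A_i,\rho_i$ are read from the blocks \eqref{eq:Ti} of $\hat T$. The relative poses of the bases then follow from the forward kinematics.

Calibration is not always needed, however. Let $\delta=m=0$, so that $\hat P=\hat PP$. Suppose that, under the ideal law, $Ta$ and $u^\circ$ would stay in the range of $B$ from the start of some phase onward. Then $\hat Ta=Ta$ and $\hat Pu^\circ=u^\circ$, so $s\equiv0$ and $u=u^\circ$ solve \eqref{eq:control}. The on-demand schedule then runs no further test, even if $r<6$.

The second consequence concerns noisy sensors.

\begin{corollary}\label{co:noise}
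Assume A1--A5 with $\delta>0$, and let $(4/c)\delta^{k/(k+1)}\le w\le1$. Choose $\varepsilon=w/2$ and $\tau=4\delta/(cw)$. Then, for a constant $C'$ and all $t\ge0$,
\begin{equation}\label{eq:trade}
\norm{P^\perp u(t)}\le w,\qquad \norm{z(t)-e^{Ft}z(0)}\le C'\frac\delta w\log\frac2w .
\end{equation}
If $m=0$, then also $\limsup_{t\to\infty}\norm{z(t)}\le C\delta$.
\end{corollary}
\pf We have $\sigma=c\varepsilon/2$, and the lower bound on $w$ is equivalent to $\tau^k\le c\varepsilon/2$. Apply parts (b) and (c) of Theorem~\ref{th:main}. \eop

Since $k$ is arbitrary, this covers $C\delta^\beta\le w\le1$ for every fixed $\beta<1$. The bounds \eqref{eq:trade} hold even for $\hat M=0$ and $\hat h=0$, which satisfy A4 for a suitable $\bar m$ when $h$ grows at most quadratically in $\nu$, as it does for rigid bodies.

\subsection{Limits on Every Controller}\label{sec:limits}

In this subsection arm~2 is gravity-balanced or weightless. Moving its base then leaves $M_2$ and $h_2$ unchanged, and $h_2(q_2,0)=0$.

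We first explain why tests are needed. Let $n=2$, $T_2=I$ and $\delta=0$, and let the object rest at a constant set point. Suppose an off-center weight gives $h_1=2(f,\mu)$, with $f\times\mu\ne0$. The ideal input is $u_1=u_2=(f,\mu)$. Now translate arm~2 together with its base, so that $\rho_2=\alpha f$ with $\alpha\ne0$. For the new matrix $T_2'$,
\[
T_2'^Tu_2=u_2,\qquad T_2'u_1=(f-\alpha f\times\mu,\;\mu)\ne u_2 .
\]
The same input holds the second plant at rest, with the same sensor readings, but it no longer has minimum norm. Any controller that applies the ideal input forever to the first plant therefore keeps a nonzero excess forever on the second, however small $\alpha$ is. The controller of \cite{Aghili22}, started from the parameters of the first plant, behaves in this way.

We next show that \eqref{eq:trade} is sharp. Fix a nominal plant and a command satisfying A1--A3, with $\dot q(0)=0$, and fix $\phi_0\in(0,1]$. For a rotation $R$ of angle at most $\phi_0$, turn arm~2 and its base about the origin of its tool frame before the grasp is closed. This replaces $T_2$ by ${\rm diag}(R,R)T_2$ and leaves $q(0)$, $J$, $M$ and $h$ unchanged. Call the resulting family of plants $\mathcal F$. For small $\phi_0$ it satisfies A1--A3 with common constants (Appendix~A), so Corollary~\ref{co:noise} applies to it.

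A \emph{causal controller} is any rule that assigns to the measurement history a measurable, locally bounded input. It may know the command in advance, and everything about the plant except $R$. Call it \emph{$w$-safe} if $\norm{P^\perp u(t)}\le w$ at all times along every closed-loop solution, for every plant in $\mathcal F$ and every sensor error allowed by A5. Here $P$ is the projector of the plant being controlled.

\begin{theorem}\label{th:lower}
In this setting, suppose $u^\circ(0)\ne0$. There is $c_1>0$, depending on the nominal plant, the initial state, the command, the gains and $\phi_0$, with the following property. Let $0<w\le c_1$ and $0<(\delta/w)\log(1/w)\le c_1$. For every $w$-safe controller, every closed-loop solution on $[0,1]$ of the nominal plant with zero sensor error satisfies
\[
\sup_{t\le1}\norm{z(t)-e^{Ft}z(0)}\ge c_1\frac\delta w .
\]
If $h(q(0),0)=0$, as for a weightless chain, then
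\[
\sup_{t\le1}\norm{z(t)-e^{Ft}z(0)}\ge c_1\frac\delta w\log\frac1w .
\]
\end{theorem}
\pf Constants in this proof may depend on the same data as $c_1$. Let $u$ be the input along the given solution, and put
\[
h_0=h(q(0),0),\qquad g=\norm{h_0},\qquad U(t)=\int_0^t(\norm u+g)\,dt'.
\]
Apply this same input, in open loop, to the plant turned through an angle $\phi$. Appendix~C gives constants $c_0,C_1>0$ such that, if $t\le1$ and $U(t)\le c_0$, the vectors $(q,\dot q)$ of the two plants differ by at most $C_1\phi U(t)$ on $[0,t]$.

Fix such a time $t$ and choose
\[
\phi=\big(1/\phi_0+C_1U(t)/\delta\big)^{-1}.
\]
Choose the axis of $R$ orthogonal to both three-dimensional components of $T_2u_1(t)$. Then $\phi\le\phi_0$, and the two trajectories differ by at most $\delta$ on $[0,t]$. Take this difference as the sensor error of the turned plant. Its readings are then the nominal ones, so its open-loop trajectory is also a closed-loop solution on $[0,t]$.

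The input $u(t)$ thus has excess at most $w$ for both plants. Let $T'$ be the matrix of the turned plant. By \eqref{eq:graph}, both $\norm{u-Tu_1}$ and $\norm{u-T'u_1}$ are at most $(1+c_T)w$ at time $t$. Our choice of axis gives
\[
2\sin(\phi/2)\norm{T_2u_1}=\norm{(T'-T)u_1}\le2(1+c_T)w .
\]
As $T_2$ is invertible and $\phi\le1$, we get $\norm{u_1}\le Cw/\phi$, and then $\norm u\le Cw/\phi$. For some constant $C_2$, therefore,
\begin{equation}\label{eq:growth}
\norm{u(t)}\le C_2w\big(1+U(t)/\delta\big).
\end{equation}
Since $\dot U=\norm u+g$ and $U(0)=0$, Gronwall's inequality yields
\begin{equation}\label{eq:exp}
\norm{u(t)}+g\le(C_2w+g)\,e^{C_2wt/\delta}
\end{equation}
for as long as $t\le1$ and $U(t)\le c_0$.

Put $\eta=\norm{u^\circ(0)}/2$ and
\[
\bar t=\frac{\delta}{C_2w}\log\frac{\eta+g}{C_2w+g}.
\]
For small $w$, the time $\bar t$ is bounded above and below by constant multiples of $\delta/w$ if $g>0$, and of $(\delta/w)\log(1/w)$ if $g=0$. In both cases it is small when $c_1$ is small. For $t\le\bar t$, inequality \eqref{eq:exp} gives $\norm u\le\eta$, and hence $U\le(\eta+g)\bar t<c_0$. By continuity of $U$, the bound $\norm u\le\eta$ holds on all of $[0,\bar t\,]$.

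Let $\bar u$ be the mean of $u$ over this interval, let $W_0=W(q(0))$, and let $\nu^\circ$ be the twist of the ideal motion. By \eqref{eq:plant} and the continuity of $\ddot x_d$,
\[
\nu(\bar t)=\bar t\,W_0(\bar u-h_0)+O(\bar t^{\,2}),\qquad
\nu^\circ(\bar t)=\bar t\,W_0(u^\circ(0)-h_0)+o(\bar t).
\]
The remainders are uniform over controllers. Since $Pu^\circ(0)=u^\circ(0)$ and $\norm{\bar u}\le\eta$, inequality \eqref{eq:W} gives
\[
\norm{\nu(\bar t)-\nu^\circ(\bar t)}\ge\bar t\,\eta/c_M-o(\bar t).
\]
The velocity component of $\zeta(\bar t)$ is $L(q_1(0))(\nu_1-\nu_1^\circ)+o(\bar t)$, and $\nu-\nu^\circ=T(\nu_1-\nu_1^\circ)$. Hence $\norm{\zeta(\bar t)}$ is at least a constant multiple of $\bar t$. \eop

\begin{corollary}
In the setting of Theorem~\ref{th:lower}, suppose $h(q(0),0)=0$ and $\phi_0$ is small. Among causal controllers, the best worst-case value of
\[
\sup_{t\ge0}\,\max\big\{\norm{P^\perp u(t)},\;\norm{z(t)-e^{Ft}z(0)}\big\}
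\]
over $\mathcal F$ and the sensor errors has order $\sqrt{\delta\log(1/\delta)}$ as $\delta\to0$.
\end{corollary}
\pf Take $w=\sqrt{\delta\log(1/\delta)}$, so that $(\delta/w)\log(1/w)$ has order $w$. Corollary~\ref{co:noise} gives the upper bound. For the lower bound, a controller either is not $w$-safe or is subject to Theorem~\ref{th:lower}. \eop

%------------------------------------------------------
\section{Conclusions}
%------------------------------------------------------
Under A1--A5, cooperative manipulators need neither an exciting command nor an initial calibration to track with minimum-norm actuation. At most six short episodes replace both conditions. The result is exact for exact sensors and dynamics, apart from six arbitrarily short steps. With noisy sensors, the trade-off between excess actuation and tracking is optimal up to a constant for a weightless chain that accelerates from rest. It is optimal up to a logarithm when such a chain carries a weight and its second arm is gravity-balanced.

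Several limitations remain. The step $\tau$ must shrink as the prior bounds grow, so the result is semiglobal in the offsets and the initial tracking error, although it covers all orientations. With a wrong dynamic model, the ultimate tracking error is only shown to be $O(\delta+m\tau)$. The controller is centralized, and the analysis excludes slipping grasps and nonsmooth friction. The constants have not been optimized, and no experiments are reported.

%-----------------------------------------------------------
\section*{Appendix A}
%-----------------------------------------------------------
We prove \eqref{eq:joint}. Let $\Phi_i(q_i)$ be the homogeneous matrix of the pose of tool $i$ relative to its own base. Closure of the chain means that
\[
\Phi_i(q_i)=X_i\Phi_1(q_1)Y_i
\]
for constant rigid displacements $X_i,Y_i$, where the translation of $Y_i$ has length at most $\bar\rho$. A difference of homogeneous matrices has zero last row, so only the rotational part of $X_i$ acts on it. Consequently
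\[
\norm{\Phi_i(q_i)-\Phi_i(q_i^\circ)}\le C\norm{q_1-q_1^\circ}.
\]
The matrices $J_i$ and $\partial x/\partial q_1=LJ_1$ are invertible on the compact set $\mathcal K'$. The inverse function theorem therefore gives a uniform radius $\varrho$ within which
\[
\norm{q_i-q_i^\circ}\le C\norm{\Phi_i(q_i)-\Phi_i(q_i^\circ)},\qquad
\norm{q_1-q_1^\circ}\le C\norm{x(q_1)-x(q_1^\circ)} .
\]
Since $x(q_1)-x(q_1^\circ)$ is a component of $\zeta$, this proves \eqref{eq:joint}.

In the family $\mathcal F$, the ideal motion of every arm other than arm~2 is the same for all plants. The displacements $X_2,Y_2$ change by $O(\phi_0)$, and the nominal path $\Phi_2(q_2^\circ(t))$ is bounded. The required pose of arm~2 thus changes by $O(\phi_0)$, uniformly in time. By the same local inversion, so does its joint path. For small $\phi_0$, all these paths lie in one compact subset of the interior of $\mathcal K'$. The lengths of the offsets and $z(0)$ are unchanged, so A1--A3 hold with common constants.

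%-----------------------------------------------------------
\section*{Appendix B}
%-----------------------------------------------------------
We prove Proposition~\ref{pr:test}. The input is bounded by $c_u+1$. For small $\tau$, the trajectory therefore stays in $\mathcal K'$, with bounded twist, throughout the test. Replacing $\check\nu$ by $\nu$ in \eqref{eq:d} changes $d$ by at most $2^{k+1}C\delta/\tau=O(\sigma)$. The true samples lie in the range of $T$, which proves the first inequality.

Let $(\tilde q,\tilde\nu)$ solve \eqref{eq:plant} from the same state at time $t'$, with the constant input $u_*$. It also stays in a fixed compact set during the test. Its equation is smooth and autonomous, so the derivative of $\tilde\nu$ of order $k+1$ is bounded by $C$. The finite difference of $\tilde\nu$ of that order is hence $O(\tau^{k+1})$.

The two trajectories coincide until $t'+k\tau$. During the last step, Gronwall's inequality bounds their distance by $C\tau\norm p$. Subtracting their equations and integrating over that step gives
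\[
(\nu-\tilde\nu)\big(t'+(k+1)\tau\big)=\int W(q)p\,dt+O(\tau^2\norm p)=\tau W(q(t'))p+O(\tau^2\norm p).
\]
The last sample has coefficient one in the sum \eqref{eq:d}. Division by $\tau$ proves the second inequality.

%-----------------------------------------------------------
\section*{Appendix C}
%-----------------------------------------------------------
We prove the comparison used in Theorem~\ref{th:lower}. Put $y=(q-q(0),\nu)$, so that $y(0)=0$. On a small fixed ball about the origin, $\norm h\le g+C\norm y$. For every plant in $\mathcal F$, equation \eqref{eq:plant} then gives
\[
\norm{\dot y}\le C(\norm y+\norm u+g).
\]
By Gronwall's inequality, $\norm{y(t)}\le CU(t)$ for $t\le1$. In particular, the solution exists and stays in the ball as long as $U(t)\le c_0$, for a suitable $c_0>0$.

The matrix $W$ is smooth in $q$ and $R$. Let $y$ now denote the nominal solution, and let $\Delta$ be its difference from the solution of the plant turned through $\phi$, under the same input. Then $\Delta(0)=0$ and
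\[
\|\dot\Delta\|\le C(1+\norm u)\norm\Delta+C\phi(\norm u+g+\norm y).
\]
We have $\int_0^t(1+\norm u)\le1+c_0$ and $\int_0^t\norm y\le CU(t)$. A second use of Gronwall's inequality gives $\norm{\Delta(t)}\le C\phi U(t)$. Finally, $U$ is nondecreasing and $\dot q=J^{-1}(q)\nu$ is a Lipschitz function of $y$. The vectors $(q,\dot q)$ therefore differ by at most $C_1\phi U(t)$ on $[0,t]$.

\begin{thebibliography}{99}
\bibitem{Hayati} S.~Hayati, ``Hybrid position/force control of multi-arm cooperating robots,'' in \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 1986.
\bibitem{Bonitz} R.~G. Bonitz and T.~C. Hsia, ``Internal force-based impedance control for cooperating manipulators,'' \emph{IEEE Trans. Robotics and Automation}, vol.~12, 1996.
\bibitem{Verginis} C.~K. Verginis, M.~Mastellaro and D.~V. Dimarogonas, ``Robust cooperative manipulation without force/torque measurements: Control design and experiments,'' arXiv:1710.11088.
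\bibitem{Aghili22} F.~Aghili, ``Adaptive machine learning for cooperative manipulators,'' arXiv:2209.02223, 2022.
\bibitem{Aghili13} F.~Aghili, ``Adaptive control of manipulators forming closed kinematic chain with inaccurate kinematic model,'' \emph{IEEE/ASME Trans. Mechatronics}, vol.~18, 2013.
\bibitem{Erhart} S.~Erhart and S.~Hirche, ``Adaptive force/velocity control for multi-robot cooperative manipulation under uncertain kinematic parameters,'' in \emph{Proc. IEEE/RSJ Int. Conf. Intelligent Robots and Systems}, 2013, pp.~307--314.
\bibitem{Fan} T.~Fan, H.~Weng and T.~Murphey, ``Decentralized and recursive identification for cooperative manipulation of unknown rigid body with local measurements,'' arXiv:1709.01555.
\bibitem{Zhang} H.~Zhang \emph{et al.}, ``Cooperative payload estimation by a team of mocobots,'' arXiv:2502.04600.
\bibitem{Ren} Y.~Ren and S.~Hirche, ``Fully distributed cooperation for networked uncertain mobile manipulators,'' arXiv:1809.07642.
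\bibitem{Culbertson} P.~Culbertson, J.-J. Slotine and M.~Schwager, ``Decentralized adaptive control for collaborative manipulation of rigid bodies,'' \emph{IEEE Trans. Robotics}, 2021; arXiv:2005.03153.
\bibitem{Wang} Z.~Wang and M.~Schwager, ``Force-amplifying N-robot transport system (Force-ANTS) for cooperative planar manipulation without communication,'' \emph{Int. J. Robotics Research}, 2016.
\bibitem{Ornik} M.~Ornik, A.~Israel and U.~Topcu, ``Control-oriented learning on the fly,'' arXiv:1709.04889.
\bibitem{Usmanova} I.~Usmanova, A.~Krause and M.~Kamgarpour, ``Safe convex learning under uncertain constraints,'' arXiv:1903.04626.
\bibitem{Golub} G.~H. Golub and C.~F. Van Loan, \emph{Matrix Computations}, 4th ed. Johns Hopkins University Press, 2013.
\end{thebibliography}

\end{document}
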